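# Multiprocessor Speed Scaling with Precedence Constraints: A $(2-\Omega(1/\sqrt{\log m}))$-Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the non-preemptive scheduling of jobs with precedence constraints and release dates on $m$ speed scalable processors. Speed $s$ requires power $s^\alpha$, for a fixed $\alpha>1$, and the makespan is to be minimized within an energy budget. Bampis, Letsios and Lucarelli obtained approximation ratio $2$, and $2-\frac1m$ without release dates. We give a randomized algorithm with expected ratio $2-c_\alpha/\sqrt{\log m}$, where $c_\alpha>0$ depends only on $\alpha$. It never exceeds the budget, and it runs in polynomial time even when $m$ is part of the input. This improves on $2$ for every $m\ge2$, and on $2-\frac1m$ for all sufficiently large $m$. We also show that, under a hypothesis of Bazzi and Norouzi-Fard on layered graphs, every constant ratio below $2$ is NP-hard to achieve.

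**Categories and Subject Descriptors.** F.2.2 [Analysis of algorithms and problem complexity]: Sequencing and scheduling

**Keywords.** Speed scaling; Scheduling; Approximation algorithms; Semidefinite programming

## 1. INTRODUCTION

A processor that can change its speed can trade time for energy. In the model introduced by Yao et al. [16], running at speed $s$ draws power $s^\alpha$, where $\alpha>1$ is a constant. For a battery-powered device, a natural goal is to finish all jobs as early as possible with the energy available.

Pruhs et al. [14] studied this problem for precedence-constrained jobs on $m$ processors and obtained an $O(\log^{1+2/\alpha}m)$-approximation. Bampis, Letsios and Lucarelli [3] choose the processing times by a convex program and then apply Graham's list scheduling [9]. Their ratio is $2$ with release dates and $2-\frac1m$ without. Felber and Meyerson [7] also add energy constraints to convex scheduling relaxations. We know of no better ratio than those of [3].

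With fixed speeds, Graham's ratio is $2-\frac1m$, and Gangal and Ranade [8] obtained $2-\frac7{3m+1}$ for unit jobs and $m\ge4$. Conditional hardness of $2-\varepsilon$ is due to Svensson [15] and, with preemption, to Bazzi and Norouzi-Fard [4]. Jansen and Ohnesorge [10] recently proved both bounds to be NP-hardness results. In Section 5 we adapt the reduction of [4] to every fixed $\alpha$, under the hypothesis of that paper.

The remaining question is how fast the ratio must approach $2$ as $m$ grows. We show that the term $1/m$ can be replaced by $\Omega(1/\sqrt{\log m})$, even with release dates. The form of the bound is that of Karakostas' result for vertex cover [11], but it does not depend on the number of jobs. We have not optimized the constants. Below a large threshold $m_0(\alpha)$, our guarantee is only $2-\frac1m$, now with release dates. The proof uses the freedom to change speeds, so we claim nothing for the fixed-speed problem.

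List scheduling loses a factor $2$ when almost all the work is done while a critical chain stands still. To avoid this, we first build a schedule on unlimited processors in which a constant fraction of the work is dispersed over an $\Omega(1/\sqrt{\log m})$ fraction of the time. We then move to $m$ processors and show that the dispersion is repaid in makespan.

Several tools come from earlier work. Lifted time-indexed relaxations were applied to precedence constraints by Levey and Rothvoss [13]. Davies et al. [6] cluster jobs in a metric derived from such a relaxation. We use the random zero sets of [1], which build on [2, 5, 12]. The passage to $m$ processors follows the scheme of Jansen and Ohnesorge [10]: enlarge the windows of the jobs, choose a random part of each window, and reinsert the few jobs that do not fit. The new elements are the construction of a dispersed schedule and the saving that it yields in this scheme.

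**Organization of the Paper.** Section 2 presents the algorithm and derives its ratio from two lemmas, which are proved in Sections 3 and 4. Section 5 contains the lower bound, and Section 6 concludes.

## 2. PRECEDENCE CONSTRAINTS

### Problem Statement and Notation.

An instance of $\mathrm{PREC}_S$ has a set $\mathcal J$ of $n$ jobs, a partial order $\prec$ on them, $m\ge2$ processors and a budget $E$. Job $j$ has work $w_j>0$ and a release date $r_j\ge0$. It runs without interruption on one processor, after $r_j$ and after all its predecessors. If it lasts $x$ time units, it uses energy $e_j(x)=w_j^\alpha/x^{\alpha-1}$. We write $OPT$ for the least makespan with total energy at most $E$.

We may assume that $i\prec j$ implies $r_i\le r_j$. The exponent $\alpha>1$ is a fixed rational number, and hidden constants may depend on it. *Stretching* a schedule by $\lambda\ge1$ means multiplying all its times by $\lambda$. This preserves the scheduling constraints and divides the energy by $\lambda^{\alpha-1}$.

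### Algorithm's Ingredients.

The first ingredient is a small strengthening of the algorithm of [3].

**LEMMA 1.** *In polynomial time one can find a number $y\le OPT$ and a feasible schedule of makespan at most $(2-\frac1m)y$. If $m\ge n$, the schedule is optimal.*

PROOF. Minimize $y$ over durations $x_j$, subject to $\sum_je_j(x_j)\le E$ and

- $r_{j_1}+x_{j_1}+\dots+x_{j_t}\le y$ for every chain $j_1\prec\dots\prec j_t$;
- $r_i+\frac1m\sum_{j:\,r_j\ge r_i}x_j\le y$ for every job $i$.

This is a relaxation, and completion-time variables give it polynomial size [3]. Apply list scheduling to its solution, and let $C$ be the makespan. If $m\ge n$, no job waits for a processor, so $C\le y$.

Start from a job that finishes last. While the current job has a predecessor finishing after the current job's release date, move to its predecessor that finishes last. This yields a chain $j_1\prec\dots\prec j_t$. Between $r_{j_1}$ and $C$, a processor can be idle only while a job of the chain runs. Hence, for any durations,

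$$C\le \frac1m\sum_jx_j+r_{j_1}+x_{j_1}+\dots+x_{j_t}.\tag{1}$$

Let $t_0$ be the end of the last period before $C$ in which all processors are idle, or $0$ if there is none. Every job starting at or after $t_0$ has release date at least $t_0$. Otherwise a $\prec$-minimal counterexample would have been available during that period. So $t_0$ is a release date, and these jobs, which include the chain, have total duration at most $m(y-t_0)$.

Within $[t_0,C]$, some processor is idle for at most $y-t_0$ time, and some processor is always busy. Thus $m(C-t_0)\le(2m-1)(y-t_0)$, which gives the bound. □

Assume now that $m<n$. Take $y/((n+1)m)$ as the unit of time, rescaling the works accordingly, and round the release dates up to integers. Round up the durations of an optimal schedule, keep the order on each processor, and start every job as early as possible. The result has integer times, energy at most $E$, and makespan at most $(1+\frac1m)OPT=O(nm)$.

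The second ingredient is a semidefinite relaxation $SDP(T)$ for an integer horizon $T$. Job $j$ is to receive a nonempty interval $[s,t)\subseteq[r_j,T)$ with integer endpoints. For every set of at most three jobs, the variables describe a probability distribution on assignments of intervals that respect $\prec$. These distributions must agree on common subsets. Writing $P_j$ for the length of the interval of $j$, we require

$$\sum_j\Pr[\,i\text{ gets }I,\ j\text{ covers }[t,t+1)\,]\le m\Pr[\,i\text{ gets }I\,]\qquad\text{for all }i,I,t,\tag{2}$$

$$\sum_j\mathbb E\,e_j(P_j)\le E,\tag{3}$$

$$\big(\Pr[\,i\text{ gets }I,\ j\text{ gets }I'\,]\big)_{(i,I),(j,I')}\ \text{is positive semidefinite}.\tag{4}$$

Fix the least $T$ for which this program is feasible, and a solution. The rounded optimal schedule shows that $T\le(1+\frac1m)OPT$, so the program has polynomial size.

The *events* are the start $j^-$ and the end $j^+$ of each job, together with an origin $o$. Let $X_v$ be the random time of event $v$, with $X_o=0$, and put

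$$\tau_v=\mathbb EX_v,\qquad \rho(u,v)=\mathbb E\,\big|(X_u-\tau_u)-(X_v-\tau_v)\big|.$$

Let $a_j=\tau_{j^-}$, $b_j=\tau_{j^+}$ and $x_j=b_j-a_j$. The *window* of $j$ is $W_j=[a_j,b_j)$. Its *weight* $p_j$ is defined by $e_j(p_j)=\mathbb E\,e_j(P_j)$, and $p(S)$ denotes the total weight of a set $S$. Jensen's inequality, (2) and (3) give

$$1\le p_j\le x_j,\qquad \sum_jx_j\le mT,\qquad\sum_je_j(p_j)\le E.$$

A pseudometric has *negative type* if it is the square of a Hilbert space distance.

**LEMMA 2.** *The function $\rho$ is a pseudometric of negative type, with the following properties.*

*(a) We have $\rho(u,v)\le2(\tau_v-\tau_u)$ if $(u,v)=(j^-,j^+)$, or if $u\in\{i^-,i^+\}$, $v=j^-$ and $i\prec j$. For $v\in\{j^-,j^+\}$, we have $\rho(v,o)\le2\min\{\tau_v-r_j,\,T-\tau_v\}$.*

*(b) For every job, $\rho(j^-,j^+)^2\le16x_j(x_j-p_j)$.*

*(c) Let $K=64\cdot2^{\alpha/(\alpha-1)}$. For any interval $I$ of length $\ell$ and any event $v$, the jobs with $W_j\subseteq I$ and $\rho(j^-,v)\le3\ell$ have total weight at most $Km\ell$.*

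PROOF. The triangle inequality holds because any three events have a joint distribution. By (4), the indicator of $X_v-\tau_v\le\theta$ is represented by a vector $g_v(\theta)$. The quantity $\|g_u(\theta)-g_v(\theta)\|^2$ is the probability that the two indicators differ, and its integral over $\theta$ is $\rho(u,v)$. So $\rho$ has negative type.

(a) Use $\mathbb E|Y-\mathbb EY|\le2\,\mathbb EY$ for $Y\ge0$.

(b) Let $\mu=\mathbb E\sqrt{P_j}$. The power mean inequality gives $p_j\le\mu^2\le x_j$. By Cauchy–Schwarz,

$$\mathbb E|P_j-x_j|\le2\,\mathbb E|P_j-\mu^2|\le2\sqrt{x_j-\mu^2}\,\sqrt{x_j+3\mu^2}\le4\sqrt{x_j(x_j-p_j)}.$$

(c) Fix one such job $i$. For every such job $j$, the triangle inequality and (a) give $\mathbb E|X_{j^-}-X_{i^-}|\le7\ell$ and $\mathbb E|X_{j^+}-X_{i^-}|\le9\ell$. Let $\mathcal B_j$ be the event that both differences are at most $32\ell$. Markov's inequality gives $\Pr[\mathcal B_j]\ge\frac12$. Hölder's inequality gives

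$$\mathbb E[P_j\mathbf 1_{\mathcal B_j}]\ge\Pr[\mathcal B_j]^{\alpha/(\alpha-1)}p_j.$$

On the other hand, summing (2) over the unit slots within $32\ell$ of the start of $i$ gives $\sum_j\mathbb E[P_j\mathbf 1_{\mathcal B_j}]\le64m\ell$. □

The third ingredient is the following known result.

**THEOREM 1.** [1, Theorem 3.1] *There are constants $\beta\ge1$ and $\pi_0\in(0,1)$ with the following property. Let $(N,\rho)$ be a metric space of negative type with at most $M$ points, $M\ge2$, and let $\Delta>0$. There is a random set $Z\subseteq N$ such that, whenever $\rho(u,v)\ge\Delta$,*

$$\Pr\Big[u\in Z\ \text{ and }\ \rho(v,Z)\ge\frac{\Delta}{\beta\sqrt{\log M}}\Big]\ge\pi_0.$$

The construction in [1] consists of a random projection, the deletion of close pairs, and the reweighting of [5]. It samples $Z$ in polynomial time, the probabilities used for reweighting being estimated by repeated trials.

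As in [3], we describe the computations with exact real numbers. Polynomially many bits suffice. Constraint (4) is used only to apply Theorem 1. An exponentially small violation of it is repaired by adding an exponentially small number to the distances between distinct points of $N$. Errors in the energy are removed by a negligible stretch.

### The Algorithm.

A *free schedule* gives each job a start time and a duration that respect the release dates and $\prec$, with no limit on the number of processors. Its *length* is its makespan, and its *volume* is the sum of its durations. For $\omega>0$, its *dispersion* $D_\omega$ is the least volume that can remain after removing a set of jobs whose intervals together cover at most $\omega$ time.

Put $\sigma=(\alpha-1)/(32000\cdot2^\alpha)$ and $q=10^{-10}\sigma$. The next two lemmas assume that $m\ge m_0$, for a sufficiently large constant $m_0=m_0(\alpha)$.

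**LEMMA 3.** *Suppose a free schedule has length $H\le2T$, volume at most $mT$ and durations at least $\frac12$. A randomized polynomial-time algorithm turns it into a schedule on $m$ processors that never uses more energy. For every $\omega>0$, its expected makespan is at most*

$$H+T+O\Big(T\sqrt{\tfrac{\log m}m}\Big)-\frac{\sigma\omega}{16}\Big(\frac{D_\omega}{mT}-\frac1{2000}\Big).$$

**LEMMA 4.** *Suppose $p(\mathcal J)\ge mT/2$. For a number $L=\Theta(\sqrt{\log m})$, a randomized polynomial-time algorithm produces a free schedule of length at most $T+9qT/L$, volume at most $mT$, durations at least $\frac12$ and energy at most $(1+O(1/\log m))E$. For $\omega=T/(2000L)$, it satisfies $\mathbb E\,D_\omega\ge mT/1000$.*

**Algorithm 1**

1. Compute the schedule of Lemma 1. If $m<m_0$ or $m\ge n$, return it.
2. Find the least feasible $T$ and solve $SDP(T)$.
3. If $p(\mathcal J)<mT/2$, apply list scheduling with the durations $p_j$.
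4. Otherwise apply Lemma 4 and then Lemma 3. If the result exceeds the budget, stretch it until it does not.
5. Return the better of the two schedules found.

**THEOREM 2.** *For every fixed $\alpha>1$ there is $c_\alpha>0$ such that the following holds for every instance of $\mathrm{PREC}_S$ with $m\ge2$, with or without release dates. Algorithm 1 runs in polynomial time, always returns a feasible schedule of energy at most $E$, and has expected makespan at most*

$$\Big(2-\max\Big\{\frac1m,\ \frac{c_\alpha}{\sqrt{\log m}}\Big\}\Big)\,OPT.$$

PROOF. Lemma 1 gives the term $1/m$. It also settles the cases $m\ge n$ and $m<m_0$, provided $c_\alpha$ is small enough. In Step 3, the windows show that every chain fits between its release date and $T$, so (1) bounds the makespan by $3T/2$.

In Step 4, the final stretch is by a factor $1+O(1/\log m)$. Lemmas 3 and 4 therefore bound the expected makespan by

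$$\Big(2+\frac{9q}L-\frac{\sigma}{16\cdot2000^2L}+O\Big(\frac1{\log m}\Big)\Big)T\le\Big(2-\frac{10^{-8}\sigma}L+O\Big(\frac1{\log m}\Big)\Big)T.$$

Since $L=\Theta(\sqrt{\log m})$ and $T\le(1+\frac1m)OPT$, the theorem follows when $m_0$ is large enough. □

## 3. FROM A FREE SCHEDULE TO $m$ PROCESSORS

In this section we prove Lemma 3. Let the free schedule have intervals $I_j$, durations $d_j$, volume $V$ and energy $\mathcal E$. Call $j$ *slow* if $e_j(d_j)\le2000\,\mathcal Ed_j/(mT)$. The other jobs have volume at most $mT/2000$. Put $\sigma_j=\sigma$ for slow jobs and $\sigma_j=0$ otherwise. Let $m'=m-2\sqrt{m\ln m}\ge m/2$.

### Enlarging the Intervals.

Cut $[0,H]$ into pieces at all start and completion times. We lengthen each piece $Q$ by some $z_Q\ge0$. Then $I_j$ grows by $u_j=\sum_{Q\subseteq I_j}z_Q$, to length $F_jd_j$ with $F_j=1+u_j/d_j$. The enlarged intervals still respect the release dates and $\prec$.

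Choose $z$ to minimize

$$m'\sum_Qz_Q-\sum_jU_j(u_j),\qquad\text{where}\quad U_j(u)=\int_0^u\frac{dt}{\lfloor1+\sigma_j+t/d_j\rfloor}.$$

Each $U_j$ is concave and grows logarithmically, so a minimizer exists. Extend $U_j$ with slope $1$ to negative arguments. By the optimality conditions, there are supergradients $y_j$ of $U_j$ at $u_j$ such that

$$\sum_{j:\,Q\subseteq I_j}y_j\le m'\quad\text{for every }Q,\ \text{ with equality if }z_Q>0.\tag{5}$$

Each $y_j$ is a convex combination of the one-sided slopes at $u_j$. We can thus draw independent positive integers $k_j$ with

$$\mathbb E[1/k_j]=y_j,\qquad k_j\le F_j+\sigma_j\le k_j+1.$$

Call $j$ *shortened* if $F_j<k_j$. Only slow jobs can be shortened. Let $\theta_j=1$ for shortened jobs and $\theta_j=\sigma_j$ otherwise. In both cases $u_j/k_j\le d_j(1-\theta_j/k_j)$. Multiplying (5) by $z_Q$ and summing gives

$$m'\sum_Qz_Q=\sum_jy_ju_j\le V-\mathbb E\sum_j\frac{\theta_jd_j}{k_j}.\tag{6}$$

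In particular $\sum_Qz_Q\le2T$, and the new length $C_0=H+\sum_Qz_Q$ is at most $4T$. Only $O(T)$ linear pieces of each $U_j$ are therefore relevant, so a linear program of polynomial size and its dual yield $z$ and the $y_j$.

### Placing the Jobs.

Divide the enlarged interval of $j$ into $k_j$ equal half-open parts. Choose one uniformly, independently for each job. By (5), every instant is covered by at most $m'$ chosen parts in expectation.

Reject $j$ if the start of its part is covered by at least $m$ other chosen parts. By Bernstein's inequality, this has probability at most $\exp(-(m-m')^2/(2m))=m^{-2}$. At most $m$ accepted parts cover any instant, as one sees by considering the one that starts last. So the accepted jobs can run in their parts on $m$ processors.

Insert the rejected jobs one at a time, with their durations $d_j$. Let $t_0$ be the maximum of $r_j$ and the completion times of the predecessors of $j$ already present. Let $t\ge t_0$ be the first time at which some processor is not in the middle of a job. No successor of $j$ starts before $t$. Postpone by $d_j$ every job that starts at or after $t$, and run $j$ on that processor from time $t$.

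The makespan is now at most $C_0+R$, where $R$ is the total duration of the rejected jobs. We have $\mathbb ER\le T/m$.

### Restoring the Energy.

Only a shortened job can use more energy than before. Its duration is at least $(1-\sigma/k_j)d_j$, so its energy grows by a factor of at most $1+2^\alpha\sigma/k_j$. Put

$$\Gamma=\frac1m\sum_{j\text{ shortened}}\frac{d_j}{k_j}\le T.$$

Since shortened jobs are slow, the total energy is at most

$$\mathcal E\Big(1+\frac{2000\cdot2^\alpha\sigma\Gamma}T\Big)=\mathcal E\Big(1+\frac{(\alpha-1)\Gamma}{16T}\Big)\le\mathcal E\Big(1+\frac\Gamma{8T}\Big)^{\alpha-1}.$$

Stretch the schedule by $1+\Gamma/(8T)$. Its energy becomes at most $\mathcal E$, and its makespan at most $C_0+\Gamma/2+2R$. By (6) and $\sigma\le\frac12$, the expected makespan is at most

$$H+\frac V{m'}+\frac{2T}m-\frac\sigma m\sum_{j\text{ slow}}d_jy_j.\tag{7}$$

### The Saving.

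Consider the jobs with $F_j>8T/\omega$. Their intervals $I_j$ have a subfamily with the same union that covers each point at most twice. The enlarged intervals of this subfamily have total length at most $2C_0\le8T$. Hence the union of the $I_j$ has measure at most $\omega$.

The remaining jobs therefore have volume at least $D_\omega$, and each satisfies $y_j\ge1/(2F_j)\ge\omega/(16T)$. Thus

$$\sum_{j\text{ slow}}d_jy_j\ge\frac\omega{16T}\Big(D_\omega-\frac{mT}{2000}\Big).$$

Together with (7) and $V/m'\le T+O(T\sqrt{\log m/m})$, this proves Lemma 3. □

## 4. A DISPERSED FREE SCHEDULE

In this section we prove Lemma 4. We use the following parameters.

- Put $B=K/q$, and let $s$ be the least integer with $(1-\pi_0)^s\le q$.
- Let $\kappa$ satisfy $(1+u)^{1-\alpha}\le1-(\alpha-1)u+\kappa u^2$ for $|u|\le\frac14$. Fix $0<\eta\le\frac1{16}$ with $32\kappa\eta^2\le\alpha-1$.
- Put $\gamma=1/(32s\beta\sqrt{3\log m})$ and $L=2^sB/(\eta\gamma)$.

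Only $\gamma$ and $L$ depend on $m$. Recall that $\omega=T/(2000L)$.

### Clusters.

For an interval $I$, let $cI$ be the concentric interval that is $c$ times as long. Initially all jobs *remain*. Repeat the following step as long as possible.

Take a longest closed interval $I$, of length $\ell>0$, that contains windows of remaining jobs of total weight at least $Bm\ell$. These jobs form the *cluster* $\mathcal C_I$. Delete all remaining jobs whose windows lie in $7I$.

By maximality, $p(\mathcal C_I)=Bm\ell$, and the deleted jobs weigh at most $7Bm\ell$. The chosen lengths do not increase. If a later interval $I'$ had $3I'\cap3I\ne\emptyset$, it would lie in $7I$ and contain no remaining window. So the intervals $3I$ are pairwise disjoint. Moreover,

$$\sum_I|I|\le T/B.\tag{8}$$

**Case 1: the jobs remaining at the end weigh at least $mT/4$.** Return the windows $W_j$ as the free schedule. Every interval $I$ contains remaining weight at most $Bm|I|$. Applying this to the components of a set of measure at most $\omega$ gives $D_\omega\ge mT/4-Bm\omega\ge mT/1000$.

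From now on, assume that Case 1 does not hold. The clusters then weigh at least $mT/28$.

Discard every cluster with $\sum_{j\in\mathcal J}|W_j\cap3I|>m^2|I|$. The discarded intervals have total length at most $T/m$, so the lost weight is at most $BT$.

In a surviving cluster of length $\ell$, call $j$ a *candidate* if $\rho(j^-,o)>\ell$. By Lemma 2(c), the other jobs of the cluster weigh at most $Km\ell=q\,p(\mathcal C_I)$. For large $m$, the candidates therefore weigh at least $mT/30$ in total.

For a cluster of length $\ell$, put

$$h=\gamma\ell,\qquad A=B\ell/L=\eta h/2^s.$$

A candidate $j$ is *light* if

$$\sum_{i\succeq j}\big|W_i\cap[a_j,a_j+h]\big|<h/2,$$

and *heavy* otherwise.

In a free schedule, the *marker* of $j$ is the first $\mu_j=p_j/(Lm)$ time units of its execution. The markers of one cluster have total length $A$. We obtain dispersion by making many markers nearly disjoint.

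### Light Jobs.

**Case 2: the light jobs weigh at least $mT/60$.** In each cluster, order the light jobs by $a_j$. Let $S_j$ be the total marker length of those before $j$, so that $S_j\le A\le h/2$. Put $S_j=0$ for all jobs that are not light. Keep the durations $x_j$, and define start times by

$$a'_k=\max\Big\{a_k+S_k,\ \max_{i\prec k}(a'_i+x_i)\Big\}.$$

We claim that $a'_k=a_k+S_k$ for every light job $k$. Unfolding the recursion gives a chain from some job $j$ to $k$ such that $a'_k$ equals $a_j+S_j$ plus the durations of the chain jobs before $k$. The windows of those jobs are disjoint and lie in $[a_j,a_k]$. There are three possibilities.

- If $j$ is not light, then $a'_k\le a_k$.
- If $j$ is light and $a_k\ge a_j+h$, the windows miss more than $h/2\ge S_j$ of $[a_j,a_k]$. Again $a'_k\le a_k$.
- Otherwise $j$ and $k$ lie in the same cluster and $S_j\le S_k$, so $a'_k\le a_k+S_k$.

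This proves the claim.

The length is at most $T$ by the same argument, applied to a whole chain with $T$ in place of $a_k$. The third possibility cannot occur here, because a light job $j$ has $2(T-a_j)\ge\rho(j^-,o)>\ell\ge2h$.

By the claim, the markers of the light jobs of a cluster are disjoint and lie in $3I$. So jobs covering at most $\omega$ time include light weight at most $Lm\omega$. Hence $D_\omega\ge mT/60-mT/2000\ge mT/1000$.

### Heavy Jobs.

**Case 3: the heavy jobs weigh at least $mT/60$.** We split the heavy jobs into classes and shift each class by a random amount. We also add small delays that separate markers within a class. Clusters without heavy jobs are ignored.

**Classes.** Fix a cluster. Let $N$ be a maximal set of start events of its heavy jobs with pairwise distances greater than $4h$.

If $j^-\in N$, $i\succeq j$ and $W_i$ meets $[a_j,a_j+h]$, then $\rho(j^-,i^-)\le2h$ by Lemma 2(a). No job $i$ can thus contribute to the heaviness of two members of $N$. Since the cluster was not discarded, $|N|h/2\le m^2\ell$. Hence $|N|\le m^3$ for large $m$. This is why the ratio does not depend on $n$.

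Draw independent sets $Z_1,\dots,Z_s\subseteq N$ from Theorem 1, with $\Delta=\ell/2$ and $M=m^3$. The separation in that theorem is then $16sh$. Draw independent thresholds $\theta_1,\dots,\theta_s$ uniformly from $[4sh,12sh]$. For $z\in\{-1,1\}^s$ and any event $v$, let $\chi_z(v)$ be the number

$$\frac1{2h}\min\Big\{\rho(v,o),\ \min_t z_t\big(\rho(v,Z_t)-\theta_t\big)\Big\}$$

truncated to $[0,1]$, where $\rho(v,\emptyset)=\infty$. Each $\chi_z$ is $\frac1{2h}$-Lipschitz, and at most one of them is positive at any event. A heavy job $j$ of the cluster belongs to *class* $z$ if $\chi_z(j^-)=1$. Classes have two properties.

(i) *A heavy job has a class with probability at least $\frac12$.* It has none only if some $\theta_t$ is within $2h$ of $\rho(j^-,Z_t)$. This has probability at most $s\cdot4h/(8sh)$.

(ii) *Heavy jobs $i,j$ with $\rho(i^-,j^-)>\ell$ share a class with probability at most $q$.* Take $u,v\in N$ within distance $4h$ of $i^-$ and $j^-$ respectively. Then $\rho(u,v)\ge\ell/2$. For each $t$, with probability at least $\pi_0$ we have $\rho(i^-,Z_t)\le4h\le\theta_t$ and $\rho(j^-,Z_t)\ge16sh-4h\ge\theta_t$. In that case the jobs cannot share a class.

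**Shifts.** For each cluster $I$ and each $z$, define a function on all events by

$$\varphi_{I,z}(v)=\max\{0,\,1-\operatorname{dist}(\tau_v,I)/\ell\}\cdot\chi_z(v).$$

At any event, at most one of these functions is nonzero. Write $\partial_j\varphi=\varphi(j^+)-\varphi(j^-)$. Let $\Pi_I$ be the orthogonal projection of $\mathbb R^{2^s}$ onto the subspace of vectors $\xi$ with

$$\sum_z\xi_z\sum_{j\in\mathcal J}\partial_j\varphi_{I,z}=0,\qquad\sum_z\xi_z\sum_{j\in\mathcal J}\frac{e_j(x_j)}{x_j}\,\partial_j\varphi_{I,z}=0.\tag{9}$$

Draw a uniform vector from $[-A,A]^{2^s}$, and let $\xi_I$ be its image under $\Pi_I$. Then $|\xi_{I,z}|\le2^sA=\eta h$. Define

$$f(v)=\sum_{I,z}\xi_{I,z}\,\varphi_{I,z}(v).$$

At most two terms contribute to a difference $f(u)-f(v)$. The Lipschitz bounds and the definition of $\chi_z$ give

$$|f(u)-f(v)|\le\eta\big(\rho(u,v)+2\gamma|\tau_u-\tau_v|\big),\qquad|f(v)|\le\tfrac\eta2\,\rho(v,o).\tag{10}$$

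Move every event $v$ to time $\tau_v+f(v)$. By (10) and Lemma 2(a), the result is a free schedule of length at most $T$. Its durations are $d_j=x_j+\partial_jf$, with $|\partial_jf|\le x_j/4$. The first equation in (9) shows that its volume is still $\sum_jx_j\le mT$.

To bound the energy, combine (10) with Lemma 2(b):

$$(\partial_jf/x_j)^2\le32\eta^2(1-p_j/x_j)+8\eta^2\gamma^2.$$

The first-order terms cancel by the second equation in (9). By the choice of $\kappa$ and $\eta$,

$$\sum_je_j(d_j)\le\sum_je_j(x_j)\Big(1+(\alpha-1)\Big(1-\frac{p_j}{x_j}\Big)+(\alpha-1)\gamma^2\Big)\le\big(1+(\alpha-1)\gamma^2\big)E.$$

The last step uses the convexity bound $e_j(p_j)\ge e_j(x_j)\big(1+(\alpha-1)(1-p_j/x_j)\big)$. Since $\gamma^2=O(1/\log m)$, this is the required energy bound.

Let $\mathbf u_z$ be the coordinate vectors of $\mathbb R^{2^s}$. Call class $z$ *constrained* if $\|\mathbf u_z-\Pi_I\mathbf u_z\|>\frac14$. The squares of these norms sum to the codimension, which is at most $2$. So fewer than $32$ classes are constrained.

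For distinct unconstrained classes $z,z'$, coordinate $z$ of $\Pi_I(\mathbf u_z-\mathbf u_{z'})$ is at least $\frac12$. Conditioning on the other coordinates of the uniform vector shows that

$$\xi_{I,z}-\xi_{I,z'}\ \text{ has probability density at most }1/A.\tag{11}$$

**Good jobs.** Cover $I$ by consecutive half-open *rounds* of length $h$. A job belongs to the round that contains $a_j$. Let $p(R)$ be the weight of the jobs of $\mathcal C_I$ in round $R$. A *group* consists of the heavy jobs of one class in one round.

A heavy job $j$ in round $R$ is *good* if it has an unconstrained class and the members $i$ of its group with $\rho(i^-,j^-)>\ell$ weigh at most $8q\,p(R)$. Goodness does not depend on the random vectors used for the shifts.

By (i), (ii) and Markov's inequality, a heavy job has a class and satisfies the weight condition with probability at least $\frac38$. By (ii) and Lemma 2(c),

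$$\mathbb E\sum_zp(\text{class }z)^2\le p(\mathcal C_I)\big(Km\ell+q\,p(\mathcal C_I)\big)=2q\,p(\mathcal C_I)^2.$$

So the largest class has expected weight at most $\sqrt{2q}\,p(\mathcal C_I)$. Summing over all clusters and using $q\le10^{-10}$,

$$\mathbb E\,p(\text{good jobs})\ge\frac38\cdot\frac{mT}{60}-32\sqrt{2q}\,mT\ge\frac{mT}{200}.\tag{12}$$

**Delays.** Process the rounds of $I$ in time order. For each round $R$ we define a delay $\delta_R(k)$ for every job $k\in\mathcal J$ with $a_k\in I$.

In each group of round $R$, order the good jobs by $a_j+\sum_{R'<R}\delta_{R'}(j)$. Let $S_j$ be the total marker length of those before $j$. Put

$$\delta_R(k)=\max\big(\{0\}\cup\{S_j:\ j\text{ is good, in round }R,\text{ and }j\preceq k\}\big).$$

Each $\delta_R$ is nondecreasing along $\prec$.

Suppose $j\prec k$ are both good and in round $R$. Then $\rho(j^-,k^-)<2h$, so they have the same class. Moreover, $j$ comes before $k$ in their group. Consequently every good job $k$ in round $R$ satisfies

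$$\delta_R(k)=S_k,\qquad\delta_{R'}(k)=0\quad\text{for }R'>R.\tag{13}$$

Put $\delta_I(k)=\sum_R\delta_R(k)$ and $g_I=9K\ell/L$. We claim that $\delta_I(k)\le g_I$.

If $\delta_R(k)>0$, it is attained by a good job $j\preceq k$, and $\rho(j^-,k^-)\le2\ell$. The weight of the group of $j$ is at least $Lm\,\delta_R(k)$. Apart from weight at most $8q\,p(R)$, all members of this group have start events within distance $3\ell$ of $k^-$. Groups in different rounds are disjoint. Summing over $R$ and applying Lemma 2(c) gives

$$Lm\,\delta_I(k)\le8qBm\ell+Km\ell=9Km\ell,$$

as claimed.

Extend $\delta_I$ by $0$ to the jobs with $a_k$ to the left of $I$, and by $g_I$ to those with $a_k$ to its right. It remains nondecreasing along $\prec$. The final free schedule starts job $j$ at

$$a_j+f(j^-)+\sum_I\delta_I(j)$$

and gives it duration $d_j$. Its volume and energy were bounded above. By (8), its length is at most $T+\sum_Ig_I\le T+9qT/L$.

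**Dispersion.** Condition on the classes. This fixes the good jobs and the delays. A good job $j$ of class $z$ in cluster $I$ starts at

$$a_j+\delta_I(j)+\xi_{I,z}+G_I,$$

where $G_I$ is the sum of $g_{I'}$ over the clusters to the left of $I$. From now on we consider only the markers of good jobs.

By (13) and the order used in each group, the markers of one group are disjoint. We also have $\delta_I(j)+\mu_j\le A\le h$. Thus, within a class, only markers from consecutive rounds can overlap, and at most two cover any instant. All markers of cluster $I$ lie in $G_I+3I$, and these intervals are disjoint for different clusters.

Let $Y(t)$ be the number of markers covering $t$. In one cluster, let $M_z$ be the total marker length of class $z$, so that $\sum_zM_z\le A$. By (11), the expected total overlap between the markers of distinct classes $z,z'$ is at most $M_zM_{z'}/A$. The cluster therefore contributes at most

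$$2\sum_zM_z+\frac1A\Big(\sum_zM_z\Big)^2\le3\sum_zM_z$$

to $\mathbb E\int Y^2$. Summing over clusters and removing the conditioning gives $\mathbb E\int Y^2\le3\,\mathbb E\int Y$.

Now remove any jobs that cover a set $\Omega$ of measure at most $\omega$. Since $Y\le3+Y^2/12$, the removed markers have total length at most

$$\int_\Omega Y\le3\omega+\frac1{12}\int Y^2.$$

Every good job has $d_j\ge\frac34p_j=\frac34Lm\,\mu_j$. Hence

$$D_\omega\ge\frac34Lm\Big(\int Y-\frac1{12}\int Y^2-3\omega\Big).$$

Finally, $Lm\int Y$ is the weight of the good jobs, so (12) gives

$$\mathbb E\,D_\omega\ge\frac34\Big(\frac34\cdot\frac{mT}{200}-\frac{3mT}{2000}\Big)\ge\frac{mT}{1000}.$$

This completes Case 3 and the proof of Lemma 4. □

## 5. A CONDITIONAL LOWER BOUND

We use the following assumption, which plays no role in Theorem 2.

**HYPOTHESIS.** [4, Hypothesis 5] *Fix $\varepsilon',\delta>0$ and integers $k,Q>1$. Consider graphs with layers $V_1,\dots,V_k$ of $\nu$ vertices each and with edges only between consecutive layers. It is NP-hard to distinguish the following cases.*

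- *Yes: each $V_i$ can be partitioned into parts $V_{i,0},\dots,V_{i,Q-1}$ of size at least $(1-\varepsilon')\nu/Q$, so that every edge between $V_{i,t}$ and $V_{i+1,t'}$ has $t\le t'$.*
- *No: any two sets of at least $\delta\nu$ vertices in consecutive layers are joined by an edge.*

**THEOREM 3.** *Under this hypothesis, for every fixed rational $\alpha>1$ and every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{PREC}_S$ within $2-\varepsilon$ when $m$ is part of the input. This holds even without release dates.*

PROOF. We follow the layered reduction of [4], choosing the works so that all layers need about the same energy. Take $k=2d$, $\varepsilon'=Q^{-2}$, and a large $Q$ for which $Q^{1/\alpha}$ is an integer.

A vertex in an odd layer becomes $Q^2$ jobs of work $Q^{-(\alpha+1)/\alpha}$. A vertex in an even layer becomes one job of work $1$. An edge makes all jobs of its earlier endpoint precede all jobs of its later endpoint. Put $m=(Q+3)\nu$ and $E=2d\nu$.

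In the Yes case, every part has at most $(1+1/Q)\nu/Q$ vertices. Run the jobs of $V_{2i-1,t}$ during $[i-1+\frac tQ,\ i-1+\frac{t+1}Q)$. Run those of $V_{2i,t}$ during $[i-1+\frac{t+1}Q,\ i+\frac tQ)$. This respects all edges. At any time, odd layers use at most $(Q+1)\nu$ processors and even layers at most $2\nu$. Each layer uses energy at most $\nu(1-1/Q)^{1-\alpha}$. After stretching, we get $OPT\le(d+1)/(1-1/Q)$.

In the No case, consider a feasible schedule of makespan $C$. Say that a vertex starts with its first job and finishes with its last. For $1\le i<2d$, let $t_i$ be the first time by which at least $\delta\nu$ vertices of $V_{i+1}$ have started. Put $t_0=0$ and $t_{2d}=C$.

Fewer than $\delta\nu$ vertices of $V_i$ start before $t_{i-1}$. By the No property, fewer than $\delta\nu$ finish after $t_i$. So at least $(1-2\delta)\nu$ of them run entirely within $[t_{i-1},t_i]$.

By convexity, work $W$ done in time $t$ on $m$ processors needs energy at least $W^\alpha/(mt)^{\alpha-1}$. Apply this to the odd layers, and apply the formula for $e_j$ to the even layers. Layer $i$ then uses energy at least $\zeta\nu(t_i-t_{i-1})^{1-\alpha}$, where

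$$\zeta=(1-2\delta)^\alpha\Big(\frac Q{Q+3}\Big)^{\alpha-1}.$$

Summing and using convexity again gives $2d\nu\ge2d\,\zeta\nu\,(C/2d)^{1-\alpha}$, that is, $C\ge2d\,\zeta^{1/(\alpha-1)}$. The ratio between the two cases tends to $2$ as $d,Q\to\infty$ and $\delta\to0$. □

## 6. CONCLUSIONS

For power $s^\alpha$ with fixed $\alpha>1$, we have obtained expected ratio $2-\Omega(1/\sqrt{\log m})$ in polynomial time for makespan minimization with precedence constraints, release dates and an energy budget. Under the hypothesis of Section 5, the leading constant cannot be improved.

We changed job durations in two places: to shift classes of jobs in Section 4, and to fit one more part into an enlarged interval in Section 3. It would be interesting to know whether the same ratio is possible with fixed speeds. Finding the true order of the term subtracted from $2$ is also open.
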